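# A CUBE-ROOT THRESHOLD: WORST-CASE PASS COMPLEXITY OF MATRIX-FREE QUANTIZATION UNDER THE FULL FISHER QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix-free quantizer learns about curvature only through forward and backward passes. We determine, up to constants, how many passes it needs in the worst case, for the quadratic Fisher loss at fixed relative distortion and in exact arithmetic. For every $\varepsilon>0$ we construct random Fisher matrices of rank at most $r$ on which no adaptive algorithm with $c_\varepsilon r^{1/3}$ passes finds, except with probability $\varepsilon$, any residual whose curvature is below $1-\varepsilon$ times the average eigenvalue. For Gaussian weights, such a quantizer gains essentially nothing over one that ignores curvature, whatever its storage format. Conversely, for every Fisher matrix on $N$ weights, $O(N^{1/3})$ passes and public randomness suffice, with probability $1-\varepsilon$, to write a complete checkpoint within $0.11$ bit per weight of the waterfilling rate for Gaussian weights. For arbitrary weights of unit mean square the gap is $0.73$ bit. For Gaussian weights and rank $r$, $O(r^{1/3})$ passes come within $9r$ bits in total. On the hard instances with small $r/N$, a constant factor in the number of passes therefore separates no saving from saving almost the whole checkpoint. The lower bound uses a polynomial method for adaptive matrix–vector algorithms that needs only $O(q)$ auxiliary dimensions for $q$ queries.

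## 1 INTRODUCTION

A harmless error direction is useful only if the quantizer can find it. The Fisher matrix of a large model may have a huge nearly flat subspace, but the matrix itself cannot be stored. An encoder must locate that subspace by differentiating the model, and each differentiation is expensive.

BlockFAMQ (Anonymous, 2027) brings out both sides of this problem. It streams per-token gradients against realized residuals, which keeps the signed interactions inside each allocation unit without forming a matrix. Its diagonal indistinguishability theorem shows that diagonal information alone can leave an allocator no better than uniform precision. That theorem expressly excludes allocators that evaluate the loss or read off-diagonal geometry. Its authors also list the omitted cross-unit terms and the cost of scoring as limitations. These points lead to one question: how many passes does it take before the full curvature becomes usable?

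The central result is that indistinguishability survives adaptive access up to a cube root, and ends there. Below the threshold, an encoder may choose every query after seeing the weights and all earlier answers, and may use any codebook. On our instances it still cannot produce one direction that is noticeably cheaper than a random direction, even if the kernel fills $99\%$ of the space. A constant factor above the threshold, one encoder comes close to the rate–distortion limit of the full matrix, with no assumption on conditioning or structure.

There are three contributions. Theorem 1 gives the encoder and its pass count. Theorem 2, the main result, gives the lower bound against all adaptive algorithms, with no logarithmic loss. Corollary 3 combines them into a threshold for complete-checkpoint size.

## 2 RELATED WORK

HAWQ allocates precision from curvature summaries, and GPTQ compensates rounding errors with a layerwise matrix (Dong et al., 2019; Frantar et al., 2023). Kronecker approximations bring in downstream curvature (Tseng et al., 2025; Birnick & Saab, 2026). Given an explicit matrix, WaterSIC comes within $0.255$ bit of waterfilling at high rate (Lifar et al., 2026). Harbuzova et al. (2026) prove nonconstructively that a decoder ignorant of the matrix loses at most $0.11$ bit. That constant and the isotropic Gaussian codebook are theirs. Our concern is the number of passes needed to reach it. The encoder combines known tools: blockwise random coding with re-optimization of the remaining weights (Havasi et al., 2019), exact channel simulation (Li & El Gamal, 2018; Wilson, 2000), the Riemann-sum analysis of parallel sampling (Chen et al., 2025; Lavenant & Zanella, 2025), and the trace bound for conjugate gradients (Axelsson & Lindskog, 1986; Spielman & Woo, 2009).

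Adaptive lower bounds for eigenvalues and linear systems often use Wishart matrices (Braverman et al., 2020). Cube-root bounds are known for testing positive semidefiniteness (Needell et al., 2022), and Liu et al. (2023) bound quadratic minimization under spectral decay. These results concern extreme eigenvalues or accurate solutions. They leave open whether a quantizer can cheaply gain a constant factor. Reductions to block Krylov methods cover more tasks (Chewi et al., 2023; Bakshi & Narayanan, 2023) but need dimension polynomially larger than the query count. The general spectral-sum theorem of Dereziński et al. (2026), for example, needs dimension of order $q^6$. Every large eigenvalue consumes trace in our problem, so such an overhead weakens the exponent.

Dereziński et al. also show that a Haar matrix stays Haar on its unqueried part, and apply this to transpose-free solvers. We use the two-sided form of that fact, together with two random-matrix identities: the Poisson kernel of a partly specified unitary and the factorization of its characteristic polynomial (Mello et al., 1985; Bourgade et al., 2008). The new step turns them into a low-degree description of an arbitrary algorithm's output.

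## 3 PASSES AND COMPLETE-CHECKPOINT BUDGETS

**Curvature is read through passes** Let $\theta\in\mathbb R^N$ be the weights. Let the rows of $G$ be the normalized per-token gradients, and put

$$F=G^\top G,\qquad Q(e)=e^\top Fe=\|Ge\|^2. \tag{1}$$

A *pass* returns $Gx$ or $G^\top y$ exactly, for a vector chosen by the algorithm. Algorithms are measurable and may be adaptive, randomized, and computationally unbounded. One per-token gradient costs one pass, as does one random probe for diagonal or block statistics. In the Gaussian location model $\mathcal N(G\theta,I)$, the predictive KL equals $Q(e)/2$, so a direct KL evaluation also costs one pass. The rank of $F$ is at most the number of scored tokens.

**The checkpoint is one bit string** The decoder reconstructs $\widehat\theta$ from that string and from public randomness independent of $(G,\theta)$. It has no access to $G$. Every index, flag, and scale counts toward the length.

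**Waterfilling is the benchmark** If $F$ has eigenvalues $\lambda_i$, define

$$R_F(D)=\min\Big\{\tfrac12\sum_i\log_2\frac1{d_i}\;:\;0<d_i\le1,\ \sum_i\lambda_id_i\le D\Big\}. \tag{2}$$

For $\theta\sim\mathcal N(0,I)$, every fixed-length code with expected loss at most $D$ needs $R_F(D)$ bits, even if its decoder knows $F$ (Harbuzova et al., 2026, Proposition 2.1). A randomly rotated optimal Euclidean code makes no passes. With $b$ bits per weight, its expected loss is $(4^{-b}+o(1))\operatorname{tr}F$. We call this the *blind loss*.

## 4 A STAGED MATRIX-FREE ENCODER

### 4.1 FREEZE ONE STAGE AND REPAIR THE REST

For a bank variance $\sigma\in\{0.61,1\}$ and a multiplier $\beta>0$, let

$$H=I+\sigma\beta F,\qquad \mathcal E(x)=\|x\|^2+\sigma\beta\,Q(x-\theta). \tag{3}$$

The encoder approximately samples the Gaussian law $P_\theta$ with density proportional to $e^{-\mathcal E/(2\sigma)}$. Appendix A fixes its parameters $J,M,m,\eta,\xi$.

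Each coordinate receives an independent, public, uniform label in $\{1,\dots,J\}$. Start from $x=\theta$. At stage $j$, the coordinates with smaller labels are frozen. Let $B$ contain those with label $j$, and let $C$ contain those with larger labels. Run conjugate gradients on $\mathcal E$ over $B\cup C$, starting from the current $x$, to reduce the optimality gap by a factor $\xi^2$. Record the centers $a_i=x_i$ for $i\in B$.

### 4.2 PRICE WHAT LATER STAGES CANNOT REPAIR

After the best repair on $C$, an error on $B$ is priced by the Schur complement

$$S=H_{BB}-H_{BC}H_{CC}^{-1}H_{CB},\qquad s_i=S_{ii}. \tag{4}$$

One pass produces a probe $w=g+\sqrt{\sigma\beta}\,G^\top g'\sim\mathcal N(0,H)$ from standard Gaussian vectors $g,g'$. The minimal-residual method finds $h$ with $\|w_C-H_{CC}h\|\le\xi\|w_C\|$. Let $\bar s_i$ be the mean of $(w_B-H_{BC}h)_i^2$ over $M$ independent probes. Let $\widehat s_i$ be the least number $(1+\eta)^t\ge\bar s_i$ with $t$ a positive integer.

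### 4.3 SELECT FROM A FROZEN BANK

Split $B$ into units of $m$ coordinates, the last possibly shorter. Each unit $u$ has its own public bank of independent candidates $c_1,c_2,\ldots\sim\mathcal N(0,\sigma I)$. The encoder draws the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process and stores

$$K_u=\arg\min_k\Big\{\frac1{2\sigma}\sum_{i\in u}\big[\widehat s_i(c_{k,i}-a_i)^2-c_{k,i}^2\big]+\ln t_k\Big\}. \tag{5}$$

The selected coordinates are independent with laws exactly $\mathcal N(a_i,\sigma/\widehat s_i)$. They replace $x_B$ and are frozen. Rare units with large $|a_i|$ or $\widehat s_i$ use a scalar code with the same output law. The encoder tries a constant number of values of $\beta$ and keeps the shortest string that meets the loss target.

**Theorem 1** (Cube-root encoding)**.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $G$ be arbitrary. Suppose the encoder is given $D>0$ and $\gamma\in(0,1]$ with $D\ge\gamma\operatorname{tr}F$, and put $\Upsilon=C_\varepsilon\ln^2(3/\gamma)$. With probability at least $1-\varepsilon$, it attains $Q(\widehat\theta-\theta)\le D$ within the following bounds.*

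| Case | Assumptions | Passes | Checkpoint bits |
|---|---|---|---|
| (a) | $\theta\sim\mathcal N(0,I)$ independent of $G$; $N\ge\Upsilon$ | $\Upsilon(N/\gamma)^{1/3}$ | $R_F(D)+0.11N$ |
| (b) | any fixed $\theta$ with $\lVert\theta\rVert^2\le N$; $N\ge\Upsilon$ | $\Upsilon(N/\gamma)^{1/3}$ | $R_F(D)+0.73N$ |
| (c) | $\theta$ as in (a); $\operatorname{rank}F\le r$ for a given $r$ with $\Upsilon\le r\le N$ | $\Upsilon(r/\gamma)^{1/3}$ | $R_F(D)+9r$ |

Case (b) allows $G$ to depend on the weights. Case (c) first passes to a random subspace of dimension $9r$. In (a) and (b), the encoder keeps a constant number of vectors, and its bank searches take expected time $O(N)$ for fixed $\varepsilon$ and $\gamma$. The proof is in Appendix A.

## 5 WHAT FEWER PASSES CANNOT CAPTURE

**Theorem 2** (Adaptive indistinguishability)**.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $N$ be even, $r\le N$, $\gamma\in(0,1]$, and*

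$$1\le q\le c\,\min\{r,(r/\gamma)^{1/3}\}.$$

*There is a random symmetric $N\times N$ matrix $G$ for which $F=G^2$ always satisfies $\operatorname{rank}F\le r$ and $\operatorname{tr}F\le(1+\varepsilon)N/\gamma$, and for which the output $e$ of every algorithm with at most $q$ passes satisfies*

$$\Pr\big[e^\top Fe\ge(1-\varepsilon)\|e\|^2\big]\ge1-\varepsilon. \tag{6}$$

*The algorithm may receive any side input independent of $G$.*

At $\gamma=1$ the average eigenvalue is at most $1+\varepsilon$. The output then has nearly average curvature or worse, although the kernel has dimension at least $N-r$. No storage format is involved, because the theorem covers every vector the algorithm can compute.

The instance contains a decoy block of dimension $O(q)$, built from a Haar unitary. Given the queries, the expected overlap of the output with a decoy eigenvector is a rational function of its eigenvalue. The function has degree $O(q)$, and its denominator is usually close to one, so it varies slowly. When a decoy eigenvalue coincides with that of a large eigenspace, rotational symmetry makes its eigenvector interchangeable with every direction in that eigenspace. Slow variation therefore transfers to the large eigenspaces: mass in the kernel forces proportional mass in a costly block. Appendix B gives the proof.

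## 6 BUDGET RESPONSE AT THE THRESHOLD

**Corollary 3** (Checkpoint threshold)**.** *Fix $b>0$ and $\varepsilon\in(0,1/2)$. There are $c_1,c_2>0$ such that, for even $N$ and $c_2\le r\le N$, some random $G$ has $\operatorname{rank}F\le r$, $\operatorname{tr}F\le(1+\varepsilon)N$, and the following properties. Let $\theta\sim\mathcal N(0,I)$ be independent of $G$, and let $D=(1-\varepsilon)4^{-b}N$.*

1. *Every encoder with at most $c_1r^{1/3}$ passes and at most $bN$ bits attains loss at most $D$ with probability at most $\varepsilon$.*
2. *With $c_2r^{1/3}$ passes, one encoder attains it with $(b+10)r$ bits and another with $R_F(D)+0.11N$ bits, each with probability at least $1-\varepsilon$.*

Below the threshold, the loss is thus within a factor $1-O(\varepsilon)$ of the blind loss, or worse. For example, take $b=4$ and $r=N/1000$. Four bits per weight are insufficient with $c_1r^{1/3}$ passes, whereas $0.014$ bit per weight suffices with $c_2r^{1/3}$. The same instances show that the orders $N^{1/3}$ and $r^{1/3}$ in Theorem 1 cannot be improved. The proof is in Appendix C.

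## 7 LIMITATIONS AND CONCLUSION

The results concern the quadratic (1). They do not control the nonlinear remainder of a network's predictive loss, or generalization beyond the calibration tokens. The hard instances are constructed, and trained Mamba models may be easier. Exact diagonals or blocks supplied free of charge are outside the pass model. The encoder assumes exact arithmetic, which matters for Krylov methods with outlying eigenvalues, and its public randomness is not charged. Its constants are large, and it has not been implemented.

Within this model, cross-unit curvature has a definite worst-case price. At fixed relative distortion, on the order of the cube root of the rank in passes is necessary for any fixed improvement over blind quantization. The same order suffices to approach the full-matrix limit.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices contain all proofs, and the only numerical estimate is the scalar inequality (11).

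## AI USE STATEMENT

An AI system produced the results and the text. They have not been independently verified.

# A PROOF OF THE ENCODING THEOREM

Let $\eta\in(0,1/2)$ be small in terms of $\varepsilon$. Constants in $O(\cdot)$ are absolute. Set

$$\Gamma=\frac3\gamma,\quad \eta'=\frac\eta{\ln\Gamma},\quad J=\Big\lceil\frac1{\eta'}\Big\rceil,\quad M=\lceil\eta^{-2}\rceil,\quad \xi=\frac{\eta}{2MJ\Gamma},\quad m=\Big\lceil\frac{\ln(2/\eta')}\eta\Big\rceil .$$

For large $C_\varepsilon$, the hypothesis $N\ge\Upsilon$ gives $N\ge Jm$. We use only multipliers $\beta\le2N/D$, so $H\succeq I$ and $\operatorname{tr}H\le\Gamma N$. Sections A.1–A.4 prove cases (a) and (b), with $\sigma=0.61$ and $\sigma=1$ respectively.

## A.1 Counting passes

**Lemma 4** (Trace bound for Krylov methods)**.** *If $A\succeq I$ and $\operatorname{tr}A\le T$, there is a polynomial $f$ of degree $O(T^{1/3}\ln(2/\xi))$ with $f(0)=1$ and $|f|\le\xi$ on the spectrum of $A$.*

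*Proof.* At most $T^{1/3}$ eigenvalues $\lambda$ exceed $T^{2/3}$. The product of their factors $1-x/\lambda$ vanishes on them and lies in $[0,1]$ on $[1,T^{2/3}]$. Multiply it by the normalized Chebyshev polynomial that is at most $\xi$ in modulus on this interval. □

That many iterations reduce the conjugate-gradient optimality gap by $\xi^2$ and the minimal residual by $\xi$. Every principal submatrix of $H$ satisfies the lemma with $T=\Gamma N$, and a product with it costs two passes. One run therefore uses $O(JM(\Gamma N)^{1/3}\ln(2/\xi))$ passes, which is within the stated bound.

## A.2 The output law is close to the target

For now, take the coordinates of each stage to be sampled independently from $\mathcal N(a_i,\sigma/\widehat s_i)$. Section A.3 shows that the code has this law. Let $P'$ be the law of $\widehat\theta$ given $\theta$, the labels, and the probes.

**Lemma 5** (Sampling error)**.** $\mathbb E\,\mathrm{KL}(P'\|P_\theta)=O(\eta N)$.

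*Proof.* Under $P_\theta$, the law of $x_B$ given the frozen coordinates is $\mathcal N(a^\star,\sigma S^{-1})$. Here $a^\star$ is the $B$-part of the minimizer of $\mathcal E$ over $B\cup C$. The determinants of the successive Schur complements multiply to $\det H$. By the chain rule, $2\,\mathbb E\,\mathrm{KL}(P'\|P_\theta)$ is the expectation of

$$\frac1\sigma\sum_{\text{stages}}(a-a^\star)^\top S(a-a^\star)+\Big(\sum_i\ln s_i-\ln\det H\Big)+\sum_i\Big(\frac{s_i}{\widehat s_i}-1+\ln\frac{\widehat s_i}{s_i}\Big). \tag{7}$$

*First term.* Initially $\mathbb E\mathcal E=\mathbb E\|\theta\|^2\le N$. Conjugate gradients never increases $\mathcal E$. Sampling a stage increases its expectation by $\mathbb E\sum_{i\in B}\sigma H_{ii}/\widehat s_i\le\mathbb E\operatorname{tr}H_{BB}$. Hence

$$\mathbb E\,\mathcal E(x)\le2\Gamma N\quad\text{throughout the run}. \tag{8}$$

The quantity $(a-a^\star)^\top S(a-a^\star)$ is at most the gap left by conjugate gradients. That gap is at most $\xi^2$ times the energy at the start of the stage. The first term therefore has expectation $O(J\xi^2\Gamma N)=O(\eta N)$.

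*Second term.* For $i\notin A$, put

$$s_i(A)=\frac{\det H_{A\cup i,A\cup i}}{\det H_{AA}}=\min\{x^\top Hx:x_i=1,\ \operatorname{supp}x\subseteq A\cup i\}.$$

This lies in $[1,H_{ii}]$ and is nonincreasing in $A$. Let $A_t$ contain each coordinate independently with probability $t$, and let $f(t)=\mathbb E\ln\det H_{A_tA_t}$. Then $f'(t)=\sum_i\mathbb E\ln s_i(A_t\setminus i)$ is nonincreasing. By Jensen's inequality, $0\le f'\le\sum_i\ln H_{ii}\le N\ln\Gamma$. Conditioning on the label of each coordinate gives

$$\mathbb E\sum_i\ln s_i=\frac1J\sum_{j=0}^{J-1}f'(j/J)\le\int_0^1f'(t)\,dt+\frac{N\ln\Gamma}J\le\ln\det H+\eta N.$$

*Third term.* For one probe, let $\Delta=H_{CC}^{-1}w_C-h$, extended by zero outside $C$. Then

$$w_B-H_{BC}h=(w_B-H_{BC}H_{CC}^{-1}w_C)+(H\Delta)_B.$$

Given the labels, the first summand has law $\mathcal N(0,S)$ and is independent of $w_C$. The second is a function of $w_C$. Thus $M\bar s_i/s_i$ is conditionally a noncentral $\chi^2_M$ variable, which stochastically dominates a central one. It follows that $\mathbb E[s_i/\widehat s_i]\le M/(M-2)=1+O(\eta)$.

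Let $d_i$ be the sum of $|(H\Delta)_i|$ over the probes of the stage containing $i$. The triangle inequality gives $\sqrt{\bar s_i}\le\sqrt{s_iZ_i}+d_i$, where $Z_i\sim\chi_M^2/M$. Since $s_i\ge1$ and $\widehat s_i\le(1+\eta)\max\{1,\bar s_i\}$,

$$\ln(\widehat s_i/s_i)\le\eta+|Z_i-1|+2d_i .$$

We have $\mathbb E|Z_i-1|\le\sqrt{2/M}=O(\eta)$, so it remains to bound $\mathbb E\sum_id_i$.

In the last stage $\Delta=0$. In any other stage, both $\|(H\Delta)_C\|$ and $(\Delta^\top H\Delta)^{1/2}$ are at most $\xi\|w\|$. Let $B'\subseteq C$ be the next stage and put $\varsigma=\mathbf 1_B-\mathbf 1_{B'}$. Adding and subtracting the sum over $B'$ gives

$$\sum_{i\in B}|(H\Delta)_i|\le\xi\|w\|(\Xi+\sqrt N),\qquad \Xi=\sup_{x^\top Hx\le1}\sum_i\varsigma_i|(Hx)_i| .$$

The $\varsigma_i$ are independent and symmetric. The contraction inequality states that applying $1$-Lipschitz maps to the coordinates does not increase the expected supremum of a Rademacher sum (Ledoux & Talagrand, 1991, Chapter 4). Applied conditionally on $(|\varsigma_i|)_i$, it gives

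$$\mathbb E\,\Xi\le\mathbb E\sup_{x^\top Hx\le1}\varsigma^\top Hx=\mathbb E\sqrt{\varsigma^\top H\varsigma}\le\sqrt{\Gamma N}.$$

The probe is independent of the labels, and $\mathbb E\|w\|\le\sqrt{\Gamma N}$. Summing over probes and stages yields $\mathbb E\sum_id_i\le2MJ\xi\Gamma N=\eta N$. □

## A.3 Every stored bit

Let $P_{\rm bank}=\mathcal N(0,\sigma I)$, and define $\imath=\ln\frac{dP_\theta}{dP_{\rm bank}}(\widehat\theta)$.

**Lemma 6** (Code length)**.** *The sampling steps can be encoded exactly in at most $(1+\eta')\imath+E$ nats, where $E\ge0$ and $\mathbb EE=O(\eta N)$.*

*Proof.* Let $\rho_u$ be the density of the desired law of unit $u$ relative to its bank law. Rule (5) minimizes $t_k/\rho_u(c_k)$, which is the Poisson functional representation of Li & El Gamal (2018).

The points $(c_k,t_k/\rho_u(c_k))$ form a Poisson process whose intensity is the desired law times Lebesgue measure. Hence $c_{K_u}$ has the desired law, and the minimum value $\tau$ is an independent standard exponential variable. Given both, $K_u-1$ is Poisson with mean at most $\tau\rho_u(c_{K_u})$. Therefore

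$$\mathbb E\big[K_u/\rho_u(\widehat\theta_u)\big]\le1+\mathbb E\big[1/\rho_u(\widehat\theta_u)\big]=2. \tag{9}$$

By Kraft's inequality, a prefix code stores $K_u$ in $(1+\eta')\ln K_u+O(\ln(2/\eta'))$ nats.

Put $W_i=|a_i|+\sqrt{\widehat s_i}\ge1$. Call a unit *exceptional* if one of its $W_i$ exceeds a threshold $W_{\max}$, and store one flag per unit. On the other units, $\widehat s_i\ge1+\eta$ bounds $\sup\rho_u$ in terms of $m,\eta,W_{\max}$. The search can stop once $t_k/\sup\rho_u$ exceeds the best value found, after $O(1+\sup\rho_u)$ candidates in expectation.

In an exceptional unit, code each coordinate separately. Take public variables $V_i\sim\chi_3$ and $\omega_i$ uniform on $[-\frac12,\frac12]$, and set $\delta_i=2V_i\sqrt{\sigma/\widehat s_i}$. Use Elias codes to store the exponent of $\widehat s_i$ and the integer $z_i$ nearest to $a_i/\delta_i+\omega_i$. Decode $\delta_i(z_i-\omega_i)$. The error is $\sqrt{\sigma/\widehat s_i}\,V_i$ times an independent uniform variable on $[-1,1]$. A coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$, so this error is exactly $\mathcal N(0,\sigma/\widehat s_i)$. The conditional expected length is logarithmic in $W_i$, and hence at most $C_\eta\sqrt{W_i}$. Set $K_u=1$ for these units, so that (9) still holds.

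By (8), $\mathbb E\sum_ia_i^2\le\mathbb E\|\widehat\theta\|^2\le2\Gamma N$. Together with the bound on $\sqrt{\bar s_i}$ in Lemma 5, this gives $\mathbb E\sum_iW_i=O(\Gamma N)$. Exceptional units therefore contain $O(m\Gamma N/W_{\max})$ coordinates in expectation. By Cauchy–Schwarz, their expected total length is $O(C_\eta\Gamma N\sqrt{m/W_{\max}})$. Choose $W_{\max}$, depending only on $\eta$ and $\gamma$, to make this at most $\eta N$.

There are at most $N/m+J\le2N/m$ units, so flags and additive overheads total $O(\eta N)$. Finally, $\prod_u\rho_u=dP'/dP_{\rm bank}$, and so

$$\sum_u\ln K_u\le\imath+\ln_+\frac{dP'}{dP_\theta}(\widehat\theta)+\sum_u\frac{K_u}{\rho_u(\widehat\theta_u)} .$$

The middle term has expectation at most $\mathbb E\,\mathrm{KL}(P'\|P_\theta)+1$. Lemma 5 and (9) finish the proof. □

## A.4 Comparison with waterfilling

Work in an eigenbasis of $F$. Put $x_i=\beta\lambda_i$ and $h_i=1+\sigma x_i$, and abbreviate $Q=Q(\widehat\theta-\theta)$. A Gaussian integral gives

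$$\imath=\Phi-\tfrac12\beta Q,\qquad \Phi=\tfrac12\sum_i\Big(\ln h_i+\frac{\theta_i^2x_i}{h_i}\Big). \tag{10}$$

Under the ideal law $\widehat\theta\sim P_\theta$, we have $\widehat\theta_i-\theta_i=-\theta_i/h_i+\sqrt{\sigma/h_i}\,g_i$ with standard Gaussian $g_i$. The mean of $\beta Q$ is then

$$\Psi(\beta)=\sum_i\Big(\frac{x_i\,\mathbb E\theta_i^2}{h_i^2}+\frac{\sigma x_i}{h_i}\Big)\le1.5N,\qquad\text{with}\qquad\Big|\frac{d\Psi}{d\ln\beta}\Big|\le1.5N .$$

Let $\delta=10^{-4}$. Under the ideal law, $\beta Q$ is the squared norm of a Gaussian vector with covariance at most $1.5I$. In case (a), the coefficients $x_i/h_i$ in $\Phi$ are at most $1/\sigma$, and in case (b), $\Phi$ is constant. By Bernstein's inequality, the event

$$|\beta Q-\Psi|\le\delta N,\qquad \Phi\le\mathbb E\Phi+\delta N$$

fails with ideal probability $p\le4e^{-c'N}$, for an absolute $c'>0$. By data processing and Lemma 5, its actual failure probability is at most $(O(\eta N)+\ln2)/\ln(1/p)=O(\eta)$. Markov's inequality also gives $E\le\delta N$ except with probability $O(\eta)$.

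The encoder tries all $\beta$ with $\beta D/N=\delta(1+\delta/4)^j\le2$ for integers $j\ge0$. Along this grid, $\beta D-\Psi(\beta)$ starts at most at $\delta N$, ends above $0.4N$, and changes by at most $\delta N$ per step. Some grid point therefore has $\beta D-\Psi\in[\delta N,2\delta N]$. At that point, on the event above,

$$Q\le D,\qquad \imath\le\mathbb E\Phi-\tfrac12\beta D+2.5\,\delta N .$$

Define $\varphi(x)=\min_{0<d\le1}(xd-\ln d)$. It equals $x$ for $x\le1$ and $1+\ln x$ otherwise. Inserting the minimizer of (2) gives

$$\tfrac12\sum_i\varphi(x_i)\le R_F(D)\ln2+\tfrac12\beta D .$$

For case (a), with $\sigma=0.61$ and $h=1+\sigma x$, we claim that

$$\ln h+x/h-\varphi(x)\le0.1514\qquad(x\ge0). \tag{11}$$

On $[0,1]$, the derivative $\sigma/h+1/h^2-1$ decreases. It vanishes at $h=(\sigma+\sqrt{\sigma^2+4})/2\approx1.35048$, where the value is below $0.15136$. On $[1,\infty)$, the derivative has the sign of $(1-\sigma)x-1$. The supremum there is thus the value at $1$ or the limit $\ln\sigma+1/\sigma-1<0.146$. This proves (11). Hence $\imath\le R_F(D)\ln2+0.07595N$, whereas $0.11\ln2>0.07624$.

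For case (b), $\ln(1+x)\le\varphi(x)$ and $\sum_i\theta_i^2x_i/h_i\le N$. Hence $\imath\le R_F(D)\ln2+0.5003N$, whereas $0.73\ln2>0.5059$.

Taking $d_i=\gamma$ in (2) gives $R_F(D)\ln2\le\frac N2\ln\Gamma$, so the factor $1+\eta'$ in Lemma 6 adds $O(\eta N)$. For small $\eta$, this term and $E\le\delta N$ fit in the remaining margin, and the failure probability is at most $\varepsilon$. One further pass per grid point tests $Q\le D$. This proves (a) and (b). □

## A.5 Low rank

Let $\Pi$ be a public $N\times9r$ matrix with independent $\mathcal N(0,1/(9r))$ entries. Let $A$ have $r$ orthonormal columns whose span contains the range of $F$. The singular values of $A^\top\Pi$ lie in $[\frac12,\frac32]$ except with probability $2e^{-r/8}$ (Davidson & Szarek, 2001, Theorem II.13). For large $r$, this event and the bounds

$$\|A^\top\theta\|^2\le2r,\qquad Q(\theta)\le4\operatorname{tr}F/\varepsilon$$

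hold together with probability at least $1-\varepsilon/2$.

On that event, some $x^\star$ has $A^\top\Pi x^\star=A^\top\theta$ and $\|x^\star\|^2\le8r$. The ordered eigenvalues of $F'=\Pi^\top F\Pi$ are at most $9/4$ times those of $F$. Consider

$$\|x\|^2+\frac{36r}{D}\,Q(\Pi x-\theta).$$

Its minimum is at most $8r$, its value at zero is $O(r/(\varepsilon\gamma))$, and its quadratic part has trace $O(r/\gamma)$. By Lemma 4, conjugate gradients reaches a value of at most $9r$ within the allowed number of passes. The resulting $x$ has $\|x\|^2\le9r$ and $Q(\Pi x-\theta)\le D/4$.

Apply case (b) to $x$ and $G\Pi$, with failure probability $\varepsilon/2$ and target $D/4\ge(\gamma/9)\operatorname{tr}F'$. Decode $\widehat\theta=\Pi\widehat x$. The triangle inequality gives loss at most $D$. The length is at most

$$R_{F'}(D/4)+6.57r\le R_F(D/9)+6.57r\le R_F(D)+\tfrac r2\log_29+6.57r\le R_F(D)+9r .\qquad\square$$

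# B PROOF OF ADAPTIVE INDISTINGUISHABILITY

Notation in this appendix is independent of Appendix A. Let $\kappa\in(0,1/10)$ be small in terms of $\varepsilon$, and let $c$ be small in terms of $\kappa$. Constants in $O(\cdot)$ are absolute. Identify $\mathbb R^N$ with $\mathbb C^n$, where $n=N/2$. A Hermitian matrix is then a real symmetric matrix with every multiplicity doubled.

## B.1 The hard distribution

Set

$$\ell=2(q+2),\qquad L=4\ell,\qquad k=\lceil\ell/\kappa^3\rceil,\qquad n_\bullet=\lfloor\kappa^8r\rfloor .$$

Since $r\ge1/c$, we have $n_\bullet\ge1$. There are nodes $a\in\{\circ,\bullet,1,\dots,L\}$, with angles

$$\vartheta_\circ=0,\qquad \vartheta_\bullet=2\kappa/L,\qquad \vartheta_j=\pi(2j-1)/L .$$

Put $\zeta_a=e^{-i\vartheta_a}$ and $w_j=4/(L^2|\zeta_j-1|^2)$. The points $\zeta_1,\dots,\zeta_L$ are the roots of $\zeta^L=-1$. Every vector polynomial $g=\sum_{t<L}g_t\zeta^t$ therefore satisfies

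$$\sum_{j=1}^L\|g(\zeta_j)\|^2=L\sum_t\|g_t\|^2 . \tag{12}$$

Taking $g=1+\zeta+\dots+\zeta^{L-1}$ shows that $\sum_jw_j=1$. Define

$$\Lambda=\frac{\sqrt{n/n_\bullet}}{\sin\vartheta_\bullet},\qquad z_a=\Lambda\sin\vartheta_a,\qquad n_j=\Big\lfloor\frac{\kappa w_jn}{z_j^2}\Big\rfloor,\qquad n_\circ=n-k-n_\bullet-\sum_jn_j .$$

Because $L$ is even, $|z_j|\ge\Lambda\sin(\pi/L)\ge z_\bullet$. Hence $\sum_jn_j\le\kappa n_\bullet$. For small $c$ we get $n-n_\circ\le r/4$, and in particular $n_\circ\ge n/2$.

Let $O$ and $U$ be independent Haar unitaries of sizes $n$ and $k$, and set

$$G=O\Big(\bigoplus_az_aI_{n_a}\ \oplus\ \Lambda\frac{U-U^*}{2i}\Big)O^* . \tag{13}$$

The last summand is the decoy. The real rank of $G$ is at most $r$. The complex trace of $G^2$ is at most $n+\kappa n+k\Lambda^2$, and for small $c$,

$$k\Lambda^2=O(\kappa^{-13}q^3n/r)\le\kappa n/\gamma .$$

Thus $\operatorname{tr}F\le(1+2\kappa)N/\gamma$.

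## B.2 Reduction to a continuous output

Fix the side input and the algorithm's randomness. Let $s$ be the probability that $\|Ge\|^2<(1-\varepsilon)\|e\|^2$. We must show that $s\le\varepsilon$.

Use one more pass to test this inequality. Output $e/\|e\|$ if it holds and $0$ otherwise. Each query, and this output, is a measurable function of the earlier answers. By the theorems of Lusin and Tietze, we can replace these finitely many functions by continuous ones so that the run changes with probability at most $\kappa$. Use a last pass to divide the resulting output $v'$ by $\max\{1,\|v'\|,\|Gv'\|\}$.

We obtain a continuous function $v=v(G)$, computed with $q+2$ passes. It satisfies $\|v\|\le1$ and $\|Gv\|\le1$ for *every* Hermitian $G$, and

$$\mathbb E\|v\|^2-\mathbb E\|Gv\|^2\ge\varepsilon s-2\kappa .$$

It therefore suffices to prove

$$\mathbb E\|v\|^2\le\mathbb E\|Gv\|^2+O(\kappa^{1/8}). \tag{14}$$

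Decompose $O^*v$ along the summands of (13). Let $m_a$ be its squared norm in the block $\mathcal H_a$ of node $a$, and let $y\in\mathbb C^k$ be its decoy component.

## B.3 The posterior spectral density has low degree

Given $O$, each pass can be computed from one product with $U$ and one with $U^*$. Let $\mathcal F$ be the σ-algebra generated by $O$ and these $\ell$ products. Then $y$ and all $m_a$ are $\mathcal F$-measurable. The products determine $U$ on an $\mathcal F$-measurable subspace $V$ of dimension at most $\ell$.

Given $\mathcal F$, the restriction of $U$ to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. This follows by induction on the products. A new product reveals only the image or the preimage of one chosen vector under that isometry. Conditioning on this leaves a uniform isometry between the remaining orthogonal complements.

Let $P_V$ be the orthogonal projection onto $V$, and define the $\mathcal F$-measurable objects

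$$T=UP_V,\qquad \chi(\zeta)=\det(I-\zeta T),\qquad p(\zeta)=P_{V^\perp}\operatorname{adj}(I-\zeta T)\,y .$$

Since $\operatorname{rank}T\le\ell$, every minor of $I-\zeta T$ has degree at most $\ell$. The same holds for $\chi$ and $p$.

Let $U$ have eigenvalues $e^{i\psi_t}$ and unit eigenvectors $\phi_t$. For an arc $\mathcal I$ of normalized length $|\mathcal I|$, write

$$\mu(\mathcal I)=\sum_{\psi_t\in\mathcal I}|\langle\phi_t,y\rangle|^2,\qquad \#(\mathcal I)=|\{t:\psi_t\in\mathcal I\}| .$$

**Lemma 7** (Posterior spectrum)**.**

1. *Away from the zeros of $\chi$, the measure $\mathbb E[\mu\mid\mathcal F]$ has density $\nu(\vartheta)=\|p(e^{-i\vartheta})\|^2/|\chi(e^{-i\vartheta})|^2$ with respect to normalized arc length.*
2. *Every $\mathcal F$-measurable $g\in[0,1]$ satisfies $\Big|\dfrac{\mathbb E[g\,\#(\mathcal I)]}{k|\mathcal I|}-\mathbb Eg\Big|\le\kappa^3$.*
3. *For each fixed $\zeta$ with $|\zeta|=1$, almost surely $\chi(\zeta)\ne0$, and $\mathbb E|\chi(\zeta)-1|^2\le2\kappa^3$.*

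*Proof.* (1) In $U=T+UP_{V^\perp}$, the second summand can be multiplied by an independent uniform phase without changing the conditional law. Averaging over that phase gives $\mathbb E[U^j\mid\mathcal F]=T^j$ for all $j\ge0$. Let $\zeta=e^{-i\vartheta}$ and $0<\rho<1$. The Poisson integral of $\mathbb E[\mu\mid\mathcal F]$ at $\rho e^{i\vartheta}$ is therefore

$$\operatorname{Re}\,y^*(I+\rho\zeta T)(I-\rho\zeta T)^{-1}y=\|x\|^2-\rho^2\|P_Vx\|^2,\qquad x=(I-\rho\zeta T)^{-1}y .$$

As $\rho\uparrow1$, this tends to $\nu(\vartheta)$ locally uniformly away from the zeros of $\chi$. Poisson integrals converge weakly to their measure, which proves (1).

(2) In the same way, the Poisson integral of $\mathbb E[\#\mid\mathcal F]$ is $\sum_\lambda\operatorname{Re}\frac{1+\rho\zeta\lambda}{1-\rho\zeta\lambda}$, summed over the eigenvalues of $T$. Every term is nonnegative, and at least $k-\ell$ eigenvalues vanish. Hence $\mathbb E[\#(\mathcal I)\mid\mathcal F]\ge(k-\ell)|\mathcal I|$. Multiply by $g$ and by $1-g$, and use $\mathbb E\#(\mathcal I)=k|\mathcal I|$ and $\ell/k\le\kappa^3$.

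(3) An eigenvector of $T$ with a unimodular eigenvalue lies in $V$, so it is an eigenvector of $U$ with the same eigenvalue. A fixed number is almost surely not an eigenvalue of $U$. Thus $\chi(\zeta)\ne0$ almost surely.

Write $\zeta U=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ along $V\oplus V^\perp$. The Schur determinant formula gives

$$\det(I-\zeta U)=\chi(\zeta)\det(I-W),\qquad W=A_{22}+A_{21}(I-A_{11})^{-1}A_{12}.$$

For $u\in V^\perp$ and $x=(I-A_{11})^{-1}A_{12}u$, we have $\zeta U(x,u)=(x,Wu)$. Hence $W$ is unitary. Multiplying $U$ on the right by a unitary of $V^\perp$ multiplies $W$ on the right by the same unitary. Given $\mathcal F$, the matrix $W$ is therefore Haar, of size at least $k-\ell$.

A Haar unitary of size $d$ has $\mathbb E\det(I-W)=1$ and $\mathbb E|\det(I-W)|^2=d+1$, because $\det(I-W)=\sum_{j=0}^d(-1)^j\operatorname{tr}\wedge^jW$ is a signed sum of distinct irreducible characters. Applying this to both $\zeta U$ and $W$ yields

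$$\mathbb E\chi(\zeta)=1,\qquad \mathbb E|\chi(\zeta)|^2\le\frac{k+1}{k-\ell+1}\le1+2\kappa^3 .\qquad\square$$

## B.4 A decoy eigenvalue at a node

The eigenangles of $U$, in random order, have a continuous joint density proportional to $\prod_{t<t'}|e^{i\psi_t}-e^{i\psi_{t'}}|^2$. The eigenbasis can be taken Haar and independent of them. Let $\mathbb E_a$ denote expectation conditioned on $\psi_1=\vartheta_a$, and put $\phi=\phi_1$. For continuous $g$ and arcs $\mathcal I$ shrinking to $\vartheta_a$,

$$\frac1{k|\mathcal I|}\,\mathbb E\sum_{\psi_t\in\mathcal I}g(O,U,\phi_t)\ \longrightarrow\ \mathbb E_a\,g(O,U,\phi). \tag{15}$$

Because $v$ is continuous, this applies to $m_a$, to $X=|\langle\phi,y\rangle|^2$, and to $X^2$.

**Lemma 8** (Exchange of eigenvectors)**.** *For $1\le j\le L$,*

$$n\,\mathbb E_\bullet X\le\mathbb E\|Gv\|^2+\kappa^3,\qquad n\,\mathbb E_jX\le\frac1{\kappa w_j},\qquad n\,\mathbb E_\circ X\ge\mathbb Em_\circ-\kappa^3,\qquad n^2\,\mathbb E_\circ X^2\le8 .$$

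*Proof.* Under $\mathbb E_a$, the matrix $O^*GO$ acts as the scalar $z_a$ on $\mathcal H_a\oplus\mathbb C\phi$. Condition on $U$ and $\phi$, and multiply $O$ on the right by a unitary of this subspace. This preserves the law of $O$ and leaves $G$, and hence $v$, unchanged. The component of $O^*v$ in this $(n_a+1)$-dimensional space therefore has a unitarily invariant law. Its squared norm is $m_a+X$, which satisfies $m_a+X\le1$ and $z_a^2(m_a+X)\le\|Gv\|^2\le1$. Consequently

$$n_a\,\mathbb E_aX=\mathbb E_am_a,\qquad z_a^2(n_a+1)\,\mathbb E_aX\le1,\qquad \mathbb E_aX^2\le\frac2{(n_a+1)(n_a+2)} .$$

The second and fourth claims follow from $z_j^2(n_j+1)\ge\kappa w_jn$ and $n_\circ\ge n/2$.

For the other two, $n\,\mathbb E_\bullet X=\mathbb E_\bullet[z_\bullet^2m_\bullet]$ and $n\,\mathbb E_\circ X\ge\mathbb E_\circ m_\circ$. Both $z_\bullet^2m_\bullet$ and $m_\circ$ are continuous, $\mathcal F$-measurable, and in $[0,1]$. By Lemma 7(2) and (15), replacing $\mathbb E_a$ by $\mathbb E$ changes their means by at most $\kappa^3$. Finally, $z_\bullet^2m_\bullet\le\|Gv\|^2$. □

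## B.5 Interpolation between the nodes

**Lemma 9** (Slow variation)**.** *Every vector polynomial $p$ of degree at most $\ell$ satisfies*

$$(1-\kappa)\|p(1)\|\le\|p(\zeta_\bullet)\|+16\kappa\sum_{j=1}^Lw_j^{3/2}\|p(\zeta_j)\| .$$

*Proof.* Let $f(\zeta)=\big(\ell^{-1}\sum_{t<\ell}\zeta^t\big)^2$. Then $f(1)=1$, $|f|\le1$ on the unit circle, and $|f(\zeta_j)|\le4/(\ell^2|\zeta_j-1|^2)=16w_j$. The polynomial $g=(fp-p(1))/(\zeta-1)$ has degree less than $L$. Cauchy–Schwarz and (12) give

$$\|g(\zeta_\bullet)\|^2\le\sum_j\|g(\zeta_j)\|^2=\frac{L^2}4\sum_jw_j\|(fp)(\zeta_j)-p(1)\|^2 .$$

Since $|\zeta_\bullet-1|\le2\kappa/L$ and $\sum_jw_j=1$, it follows that

$$\|(fp)(\zeta_\bullet)-p(1)\|\le\kappa\Big(\|p(1)\|+\sum_jw_j^{1/2}\|(fp)(\zeta_j)\|\Big).$$

Insert the bounds on $f$ and use the triangle inequality. □

## B.6 Completing the proof

Put $Y_a=\frac nk\,\nu(\vartheta_a)$. By Lemma 7, $\nu$ is almost surely continuous at each node, so $\mathbb E[\mu(\mathcal I)\mid\mathcal F]/|\mathcal I|\to\nu(\vartheta_a)$ as $\mathcal I$ shrinks to $\vartheta_a$. Fatou's lemma and (15) give $\mathbb EY_a\le n\,\mathbb E_aX$. By Lemma 8,

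$$\mathbb EY_\bullet\le\mathbb E\|Gv\|^2+\kappa^3,\qquad \mathbb EY_j\le\frac1{\kappa w_j}. \tag{16}$$

Since $\|p(\zeta_a)\|=|\chi(\zeta_a)|\sqrt{\nu(\vartheta_a)}$, Lemma 9 becomes

$$(1-\kappa)|\chi(1)|\sqrt{Y_\circ}\le|\chi(\zeta_\bullet)|\sqrt{Y_\bullet}+Z,\qquad Z=16\kappa\sum_jw_j^{3/2}|\chi(\zeta_j)|\sqrt{Y_j}.$$

Cauchy–Schwarz, Lemma 7(3), and (16) give

$$\mathbb EZ\le16\kappa\sum_jw_j^{3/2}\sqrt{2/(\kappa w_j)}=O(\kappa^{1/2}).$$

Let $\mathcal G\in\mathcal F$ be the event that $|\chi(1)-1|\le\kappa$, $|\chi(\zeta_\bullet)-1|\le\kappa$, and $Z\le\kappa^{1/4}$. Markov's inequality gives $\Pr(\mathcal G^c)=O(\kappa^{1/4})$. On $\mathcal G$ we have $Y_\circ\le(1+O(\kappa^{1/4}))Y_\bullet+O(\kappa^{1/4})$. With (16) and $\|Gv\|\le1$, this yields

$$\mathbb E[\mathbf 1_{\mathcal G}Y_\circ]\le\mathbb E\|Gv\|^2+O(\kappa^{1/4}). \tag{17}$$

Now let $\mathcal I$ shrink to $0$. By (15), $n\,\mathbb E_\circ X$ is the limit of $\frac n{k|\mathcal I|}\mathbb E\mu(\mathcal I)$. We split this expectation according to $\mathcal G$.

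The coefficients of $\chi$ and $p$ are bounded in terms of $k$ alone, and $|\chi(1)|\ge1-\kappa$ on $\mathcal G$. On that event, $\nu$ is therefore uniformly bounded on a fixed arc around $0$. By bounded convergence, the contribution of $\mathcal G$ tends to $\mathbb E[\mathbf 1_{\mathcal G}Y_\circ]$.

By Cauchy–Schwarz, the contribution of $\mathcal G^c$ is at most

$$\Big(\frac{\mathbb E[\mathbf 1_{\mathcal G^c}\,\#(\mathcal I)]}{k|\mathcal I|}\Big)^{1/2}\Big(\frac{n^2}{k|\mathcal I|}\,\mathbb E\sum_{\psi_t\in\mathcal I}|\langle\phi_t,y\rangle|^4\Big)^{1/2}.$$

Lemma 7(2) bounds the first factor by $O(\kappa^{1/8})$. By (15) and Lemma 8, the second has limit at most $\sqrt8$. Combining these bounds with (17) and Lemma 8 gives

$$\mathbb Em_\circ\le\mathbb E\|Gv\|^2+O(\kappa^{1/8}). \tag{18}$$

It remains to bound the mass outside $\mathcal H_\circ$. Except with probability $O(\kappa)$, every eigenangle has $|\sin\psi_t|\ge\kappa/k$. We have $\Lambda\ge2\ell z_\bullet/\kappa$, $k\le2\ell/\kappa^3$, and $z_\bullet^2\ge\kappa^{-8}/2$. On this event, every eigenvalue of $O^*GO$ on $\mathcal H_\circ^\perp$ has modulus at least

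$$\min\{z_\bullet,\Lambda\kappa/k\}\ge\kappa^3z_\bullet\ge\frac1{\sqrt2\,\kappa}.$$

Since $\|Gv\|\le1$, it follows that $\|v\|^2-m_\circ\le2\kappa^2$ there. Thus $\mathbb E\|v\|^2\le\mathbb Em_\circ+O(\kappa)$, and (18) proves (14).

We conclude that $\varepsilon s=O(\kappa^{1/8})$. Choose $\kappa\le\varepsilon/2$ small enough that $s\le\varepsilon$. Averaging over the side input and the algorithm's randomness proves Theorem 2. □

# C PROOF OF THE CHECKPOINT THRESHOLD

Take $G$ from Theorem 2 with $\gamma=1$, accuracy $\varepsilon/2$, and the largest permitted $q$. Treat $\theta$ and the public randomness as side input. An encoder can run its decoder and output $e=\widehat\theta-\theta$ without further passes. Hence $Q(e)\ge(1-\varepsilon/2)\|e\|^2$ except with probability $\varepsilon/2$.

Given the public randomness, the decoder has at most $2^{bN+1}$ outputs on strings of at most $bN$ bits. Put $d=(1-\varepsilon/2)4^{-b}$. A ball of radius $\sqrt{Nd}$ has volume at most $(2\pi ed)^{N/2}$. Except with probability $o(1)$, we have $\|\theta\|^2\ge(1-\varepsilon/4)N$, and on that set the Gaussian density is at most $(2\pi)^{-N/2}e^{-(1-\varepsilon/4)N/2}$. Therefore

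$$\Pr\big[\|\widehat\theta-\theta\|^2\le Nd\big]\le o(1)+2\big((1-\varepsilon/2)e^{\varepsilon/4}\big)^{N/2}.$$

This is at most $\varepsilon/2$ for large $N$. Outside the two exceptional events, the loss is at least $(1-\varepsilon/2)^24^{-b}N>D$. This proves part 1.

For part 2, we have $D\ge\gamma\operatorname{tr}F$ with $\gamma=4^{-b}/3$. Taking $d_i=\gamma$ on the nonzero eigenvalues in (2), and $d_i=1$ elsewhere, gives $R_F(D)\le(b+1)r$. Cases (c) and (a) of Theorem 1 give the two encoders. □
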